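# Hardness and Approximation Schemes for Confidence-Oriented Data Acquisition

Claude

*Autonomous unpublished manuscript*

Confidence-oriented data acquisition asks for $B$ samples from a data pool that most increase a distance-based confidence score on an evaluation set $\mathcal E$. Li, Yu, and Koudas proved that the task is NP-hard and gave a guarantee of $B/|\mathcal E|$ for nearest-neighbor pruning. We strengthen both results, accounting for the fact that a new sample can also lower confidence. First, approximation within a factor $2^{-\mathrm{poly}(n)}$ is NP-hard, even in the plane with two labels. Second, for fixed dimension and number of labels, we give a polynomial-time scheme that matches the best improvement obtainable with a relative slack of $\varepsilon$ in the distances. Both restrictions are necessary. Third, for independent samples from a fixed density and a budget proportional to the data size, the scheme attains a $1-\alpha$ fraction of the expected true optimum on large instances, using only $O(\log(1/\alpha))$ neighbors of each evaluation sample.

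Additional Key Words and Phrases: data acquisition, model confidence, approximation schemes, hardness of approximation

## 1 INTRODUCTION

A prediction is easier to trust when its input is close to training samples of the predicted class and far from those of other classes. Geometric confidence scores make this precise [7]. A model owner who can buy a limited number of new samples may therefore wish to buy those that raise such a score the most.

Li, Yu, and Koudas [17] introduced this task and proved two general results about it. It is NP-hard [17, Theorem 3.3], and keeping only the nearest pool neighbors of the evaluation samples preserves a $B/|\mathcal E|$ fraction of the improvement [17, Theorem 4.1].

The main difficulty is that a sample brings *gains* to its own class and *losses* to the others. The proof of the $B/|\mathcal E|$ bound takes the contribution of the remaining evaluation samples to be nonnegative, which need not hold when there are losses. The stronger tools available elsewhere also exclude losses. In their absence, the greedy algorithm has ratio $1-1/\mathrm e$ [19]. If, in addition, the pool has one label, the scheme for prize-collecting $k$-median [9] applies in fixed dimension, with an additive error that counts even the evaluation samples the optimum leaves untouched. To our knowledge, no approximation scheme was known for the full objective.

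Our contributions are as follows.

- We strengthen NP-hardness to hardness of approximation within $2^{-\mathrm{poly}(n)}$, in the plane with two labels (Theorem 3.1 and Corollary 3.2). A useful worst-case guarantee must therefore relax the benchmark.
- We design *Quadtree-based Acquisition* (QA). It respects the budget exactly, handles gains and losses, and matches the optimum up to a relative slack of $\varepsilon$ in the distances (Theorem 4.1). It runs in polynomial time for fixed $\varepsilon$, dimension, and number of labels.
- We show that this guarantee is NP-hard to achieve if either the dimension or the number of labels is unrestricted (Theorem 3.3).
- For random data and proportional budgets, we replace $B/|\mathcal E|$ by $1-\alpha$ in expectation, for every $\alpha>0$. This holds for the unrelaxed objective, losses included, and QA attains it in quadratic time (Theorem 5.1).

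The results are theoretical. In particular, the running time of QA is doubly exponential in the dimension.

## 2 PRELIMINARIES

This section fixes the notation and defines the problem and its relaxation.

**Data Domain.** An instance consists of a training set $\mathcal T$, an evaluation set $\mathcal E$, and a data pool $\mathcal D$ in $\mathbb R^d$, with $n$ samples in total. Samples may coincide. A model $\mathcal M$ assigns each sample one of $L\ge2$ predicted labels, all of which occur in $\mathcal T$. As in the analysis of [17], these labels are held fixed. We write $|x-y|$ for Euclidean distance and $t_+=\max(t,0)$.

**Model Confidence.** For a set $S$ of samples, let
$$G(e,S)=\min_{s\in S,\ \mathcal M(s)=\mathcal M(e)}|e-s|,\qquad \bar G(e,S)=\min_{s\in S,\ \mathcal M(s)\ne\mathcal M(e)}|e-s|,$$
where $\min\emptyset=\infty$. Put $g_e=G(e,\mathcal T)$ and $\bar g_e=\bar G(e,\mathcal T)$. The confidence of the model is $\frac12\sum_{e\in\mathcal E}(\bar g_e-g_e)$.

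**Confidence Improvement.** Adding $S\subseteq\mathcal D$ to $\mathcal T$ raises the confidence by $V(S)/2$, where
$$V(S)=\sum_{e\in\mathcal E}\big(g_e-G(e,S)\big)_+-\sum_{e\in\mathcal E}\big(\bar g_e-\bar G(e,S)\big)_+ .$$
The terms of the first sum are the gains, and those of the second are the losses.

**Definition 2.1. Confidence-Oriented Data Acquisition** [17]. Given a budget $1\le B\le|\mathcal D|$, maximize $V(S)$ over the feasible sets $S\subseteq\mathcal D$.

Sections 3 and 4 hold whether feasibility means $|S|=B$ or $|S|\le B$. Section 5 uses $|S|\le B$.

**Definition 2.2. Robust Improvement.** For $\varepsilon\ge0$, let
$$V_\varepsilon(S)=\sum_{e\in\mathcal E}\big(g_e-(1+\varepsilon)G(e,S)\big)_+-\sum_{e\in\mathcal E}\big((1+\varepsilon)\bar g_e-\bar G(e,S)\big)_+ .$$

Thus $V_0=V$. The slack affects only those samples that $S$ helps, harms, or nearly harms:
$$0\le V(S)-V_\varepsilon(S)\le\varepsilon\sum_{e:\,G(e,S)<g_e}G(e,S)+\varepsilon\sum_{e:\,\bar G(e,S)<(1+\varepsilon)\bar g_e}\bar g_e .$$

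## 3 THE STUDY OF HARDNESS

We first show that it is hard to decide whether confidence can be improved at all. We then identify two cases in which the problem stays hard with slack.

### 3.1 Hardness in the Plane

A *grid graph* has a finite vertex set $X\subset\mathbb Z^2$, with edges between points at distance 1. Deciding whether a grid graph has a dominating set of a given size is NP-complete [8].

**Theorem 3.1.** *For $d=L=|\mathcal T|=2$, it is NP-hard to distinguish the following cases:*

1. *Some $S$ with $|S|=B$ has $V(S)\ge1/10$.*
2. *Every nonempty $S$ with $|S|\le B$ has $V(S)\le-1/10$.*

*Proof.* Take a grid graph on $m$ vertices and a size $B\le m$. Translate $X$ vertically so that the second coordinates of its points sum to $-(m-B+1/5)$. Let the integer $w\ge1$ bound all coordinates in absolute value, and set
$$a=70mw^2,\qquad t=(0,12a),\qquad z=(-5a,0),\qquad z'=(-9a,0).$$
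The model assigns label 0 to the strip $-6a<x_1<-4a$ and label 1 elsewhere. Let $\mathcal T=\{t,z\}$ and $\mathcal D=X$. Let $\mathcal E$ consist of $X$, $6m$ copies of $z$, and $6m$ copies of $z'$.

Fix a nonempty $S\subseteq X$, and let $\xi$ be its smallest first coordinate. We have $|z-t|=13a$ and $|z'-t|=15a$. By the inequality $A\le\sqrt{A^2+y^2}\le A+y^2/(2A)$, each of the following holds up to an error of $w^2/a$:

- A point $v=(v_1,v_2)\in X$ gains $12a-v_2-\operatorname{dist}(v,S)$.
- A copy of $z'$ gains $15a-(9a+\xi)=6a-\xi$.
- A copy of $z$ loses $13a-(5a+\xi)=8a-\xi$.

There are no other gains or losses. The terms in $a$ and $\xi$ cancel in the sum. The errors for $z$ and $z'$ enter with opposite signs, so the total error is at most $7mw^2/a=1/10$. Hence
$$\Big|V(S)-\Big(m-B+\tfrac15-\sum_{v\in X}\operatorname{dist}(v,S)\Big)\Big|\le\tfrac1{10}.$$
If $S$ is a dominating set of size $B$, the sum of distances is $m-B$, and $V(S)\ge1/10$. If $|S|\le B$ and $S$ is not dominating, the sum is at least $m-B+\sqrt2-1$, and $V(S)\le-1/10$. □

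The hardness persists under the assumption of [17] that at least $B$ pool samples are individually beneficial.

**Corollary 3.2.** *For every fixed positive integer $c$, approximation within ratio $2^{-n^c}$ is NP-hard, even if $d=L=2$ and at least $B$ pool samples $s$ have $V(\{s\})>0$.*

*Proof.* Add an evaluation sample at $(1000a,0)$, a training sample at $(1000a+1,0)$, and $B$ pool samples at $(1000a+1-\zeta,0)$. Here $\zeta=2^{-n^c}/20$, and $n$ is the new number of samples. The new samples do not interact with the old ones, and any nonempty set of the new pool samples contributes exactly $\zeta$.

If a dominating set of size $B$ exists, the approximation algorithm returns $S$ with $V(S)\ge2\zeta$. Then $V(S\cap X)>0$, so $S\cap X$ is dominating. □

### 3.2 Many Dimensions or Many Labels

**Theorem 3.3.** *There is a constant $\varepsilon_0>0$ for which it is NP-hard to distinguish the following cases:*

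1. *Some $S$ with $|S|=B$ has $V_{\varepsilon_0}(S)\ge1$.*
2. *Every nonempty $S$ with $|S|\le B$ has $V(S)\le-1$.*

*This holds for $L=2$ with $d$ unrestricted, and also for $d=1$ with $L$ unrestricted.*

*Proof.* We use the gap hardness of vertex cover in cubic graphs [6]. For some rational $\gamma\in(0,1)$, given a graph with vertices $1,\dots,N$ and $m$ edges, and an integer $\kappa$, it is NP-hard to distinguish a minimum vertex cover of size at most $\kappa$ from one of size at least $\kappa+\gamma m$. We may assume $\gamma m\ge15$, $1\le\kappa\le N$, and $\kappa+\gamma m\le m$, since the other instances are easy. Put $\varepsilon_0=\gamma/30$.

*Two labels.* We use the edge embedding of [13]. Let $b_0,\dots,b_N$ be the standard basis of $\mathbb R^{N+1}$. A point has label 0 if its zeroth coordinate is below $-1/2$, and label 1 otherwise. Take $\mathcal T=\{b_0,-b_0\}$, $\mathcal D=\{b_1,\dots,b_N\}$, and $B=\kappa$. Let $\mathcal E$ contain $b_u+b_v$ for each edge $uv$, together with
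$$W=\left\lceil\frac{(\sqrt3-1)(1-\gamma/2)m}{2-\sqrt2}\right\rceil\le2m$$
copies of $-b_0$. A nonempty $S$ covering $j$ edges has $V(S)=(\sqrt3-1)j-(2-\sqrt2)W$.

A vertex cover of size $\kappa$ therefore has
$$V_{\varepsilon_0}(S)\ge(\sqrt3-1)\gamma m/2-1-5\varepsilon_0m\ge1.$$
In the other case, every $\kappa$ vertices miss at least $\gamma m$ edges, and $V(S)\le-(\sqrt3-1)\gamma m/2\le-1$.

*One dimension.* Use one label for each edge and two further labels, $0$ and $*$. Let $J=\lceil3N/\varepsilon_0\rceil$, $x_v=3v/J\le\varepsilon_0$, $W=\lceil m-\kappa-\gamma m/2\rceil$, and $B=m$. Create the following samples.

- For each edge $uv$, and with its label, place pool samples at $x_u$ and $x_v$, an evaluation sample at $-1$, and a training sample at $-3$.
- For each vertex $v$, place $J$ evaluation samples of label 0 at $x_v$ and a training sample of label $*$ at $x_v+1/J$.
- Place a training sample of label 0 at $-1$ and $W$ evaluation samples of label $*$ at $1$.

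Suppose a nonempty $S$ uses $j$ labels and $i$ locations. Each used label gains at most 1. Each used location causes a total loss of 1 to label 0. Each sample at $1$ loses at least 1. Thus $V(S)\le j-i-W$.

The used locations, with one endpoint of each unused edge, give a vertex cover of size at most $i+m-j$. If every cover has size at least $\kappa+\gamma m$, it follows that $V(S)\le-\gamma m/2\le-7$.

If instead a cover of size $\kappa$ exists, choose for each edge its sample at an endpoint in the cover. Then
$$V_{\varepsilon_0}(S)\ge(1-3\varepsilon_0)m-(1+\varepsilon_0)\kappa-(1+3\varepsilon_0)W\ge\gamma m/2-1-7\varepsilon_0m\ge3.$$
Finally, move the samples by at most $1/(20n)$ to distinct locations, so that the label is a function of the location. This changes $V$ and $V_{\varepsilon_0}$ by less than 1. □

## 4 QUADTREE-BASED ACQUISITION

We now show that bounding $d$ and $L$ is sufficient. Coordinates are integers in $[0,\Delta]$, where $\Delta\ge2$, and arithmetic operations and square roots have unit cost. The values $g_e$ and $\bar g_e$ are computed beforehand, in time $O(dn^2)$.

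**Theorem 4.1.** *For $0<\varepsilon\le1$, the randomized algorithm QA runs in time $2^{L(2d/\varepsilon)^{O(d)}}\,n(B+\log\Delta)$ and returns a feasible set $S$ such that, with probability at least $1/2$,*
$$V(S)\ \ge\ \max_{O\text{ feasible}}V_\varepsilon(O).$$
*With $r$ independent runs, the failure probability is at most $2^{-r}$.*

By Theorem 3.3, the running time cannot be made polynomial in $d$ or in $L$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We define a score that never exceeds $V$, show that it is nearly exact for any fixed set $O$, and then maximize it. The analysis does not add samples to $O$, since a single extra sample can cause a large loss.

### 4.1 Quadtree-based Scoring

**Grids and Cells.** Put $\eta=\varepsilon/10$. Let $K$ be the least power of two with $K\ge6d^2/\eta^2$, and let $H$ be the least power of two with $H\ge6d^2K\Delta/\eta$. Multiply all coordinates by $K$, and draw a shift $a$ uniformly from $\{0,\dots,H-1\}^d$.

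An *integer hyperplane* is a set $\{x_i=z\}$ with $z\in\mathbb Z$. Its two sides are $\{x_i<z\}$ and $\{x_i\ge z\}$. For a power of two $1\le\ell\le H$, the *$\ell$-grid* consists of the integer hyperplanes with $z\equiv-a_i\pmod\ell$. The grids are nested. A given integer hyperplane belongs to the $\ell$-grid with probability $1/\ell$, independently for different axes.

The root cell is $-a+[0,2H)^d$. Each cell is bisected along all axes into $2^d$ children, down to leaves of side $K$. We keep only cells that contain pool samples. All samples in a leaf coincide.

**Tiles and Patterns.** For a cell $c$ of side $\ell$, let $3c$ be the concentric cube of side $3\ell$. A *tile* of $c$ is a pair $(Q,y)$, where $Q\subseteq3c$ is a cube of the $(\ell/K)$-grid and $y$ is a label. The tile contains the samples in $Q$ of label $y$. The diameter of $Q$ is
$$u(\ell)=\frac{\sqrt d\,\ell}{K}\le\frac{\eta^2\ell}{6d^{3/2}}.\tag{1}$$
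Given $S\subseteq\mathcal D$, the *pattern* of $c$ is the set of its tiles that contain a sample of $S\cap c$.

**Estimating Gains.** A *routing* starts with the root holding all of its tiles. A cell holding a tile $(Q,y)$ either *settles* it or *passes* it to one child $c'$ with $Q\subseteq3c'$. In the second case, $c'$ holds the $2^d$ tiles into which $(Q,y)$ splits. Leaves settle every tile they hold. Each $e\in\mathcal E$ is therefore settled in exactly one cell $c$, which need not contain $e$.

If $c$ is a leaf, put $\hat G(e)=G(e,S\cap c)$. Otherwise, let $\hat G(e)$ be the minimum of $\sup_{x\in R}|e-x|$ over the tiles $(R,\mathcal M(e))$ in the pattern of $c$. In both cases the pattern determines $\hat G(e)$. If $c$ has side $\ell$, then
$$G(e,S)\le G(e,S\cap c)\le\hat G(e)\le G(e,S\cap c)+u(\ell).\tag{2}$$

**Estimating Losses.** If $\bar g_e=0$, put $\Lambda(e)=0$. Otherwise $K\le\bar g_e\le\sqrt d\,K\Delta$. Let $\ell_e$ be the power of two in $[3d\bar g_e/\eta,\ 6d\bar g_e/\eta)$, so that $K\le\ell_e\le H$.

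For each cell $c$ of side $\ell_e$, let $R_c$ be the union of the cubes that appear in its pattern with a label other than $\mathcal M(e)$. The cell *charges* $e$ the amount $(\bar g_e-\operatorname{dist}(e,R_c))_+$. Let $\Lambda(e)$ be the sum of these charges.

**Definition 4.2. Score.** The score of a set $S$ with a routing is
$$\sum_{e\in\mathcal E}\big(g_e-\hat G(e)\big)_+-\sum_{e\in\mathcal E}\Lambda(e).$$

The score is at most $V(S)$. Indeed, (2) shows that no gain is overestimated, and the cell containing a sample that realizes $\bar G(e,S)$ already charges $e$ its whole loss.

### 4.2 Bounding the Score

Fix $O\subseteq\mathcal D$ independently of the shift. Throughout this subsection, patterns and estimates refer to $O$. We first specify a routing.

Suppose a cell $c$ of side $\ell$ holds $(Q,y)$. Call a sample $s\in O\cap c$ of label $y$ *near* if $\operatorname{dist}(Q,s)\le u(\ell)/\eta$. If $c$ is a leaf or has no near sample, it settles the tile. Otherwise, for each child $c'$, let $X(c')$ be the set of bisecting hyperplanes of $c$ that separate $c'$ from $Q$. Among the children containing a near sample, pass the tile to one that minimizes $|X(c')|$.

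By (1), a near sample $s$ satisfies
$$|x-s|\le\frac{(1+\eta)u(\ell)}{\eta}\le\frac{\eta\ell}{2d}\qquad\text{for all }x\in Q.\tag{3}$$
Hence $Q\subseteq3c'$, and the pass is allowed. The choice of $c'$ also gives the following property.

**(P)** If a near sample $s$ lies outside the chosen child $c'$, some bisecting hyperplane of $c$ has $s$ on one side and both $Q$ and $c'$ on the other.

To see this, let $c''$ be the child containing $s$. Then $X(c'')\ne X(c')$ and $|X(c'')|\ge|X(c')|$. So $X(c'')\setminus X(c')$ is nonempty, and any of its members will do.

The next lemma is the key step. Its bound does not depend on the depth of the tree.

**Lemma 4.3.** *If $G(e,O)<\infty$, this routing satisfies $\mathbb E\,\hat G(e)\le(1+4\eta)\,G(e,O)$.*

*Proof.* Consider pairwise nonparallel integer hyperplanes $h_1,\dots,h_m$, where $0\le m\le d$. For $0\le j\le m$, let $s_j$ be the sample nearest to $e$ among those in $O$ that have label $\mathcal M(e)$ and lie on $e$'s side of all of $h_1,\dots,h_j$. Break ties by a fixed order. Call the sequence a *chain* if all $s_j$ exist and each $h_j$ separates $e$ from $s_{j-1}$.

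Put $r_j=|e-s_j|$. Then $G(e,O)=r_0\le\dots\le r_m$, and $r_0>0$ if $m\ge1$. The collection of chains does not depend on the shift. Call a chain *active* if each of its hyperplanes belongs to an $\ell$-grid with $\ell\ge dr_m/\eta$. The empty chain is always active.

*Step 1: some active chain satisfies $\hat G(e)\le(1+\eta)^2r_m$.*

Let $e$ be settled in a cell $c$ of side $\ell$, and put $\rho=G(e,O\cap c)$. Either $c$ is a leaf, or it has no near sample and so $\rho>u(\ell)/\eta$. In both cases $\hat G(e)\le(1+\eta)\rho$. If $c$ is the root, then $\rho=r_0$ and the empty chain suffices. Otherwise, (3) applied to the parent of $c$ gives
$$\rho\le\frac{(1+\eta)u(2\ell)}{\eta}\le\frac{\eta\ell}{d}.\tag{4}$$

Starting from the empty chain, we add hyperplanes that belong to the $\ell$-grid and have $e$ and $c$ on the same side. This invariant ensures that $s_j$ exists and $r_j\le\rho$.

Suppose $r_j<\rho/(1+\eta)$. Then $s_j\notin c$, so the lowest ancestor $c^*$ of $c$ that contains $s_j$ has side at least $2\ell$. By (4), $r_j<u(2\ell)/\eta$, so $s_j$ is near for the tile of $e$ at $c^*$. Property (P) gives a bisecting hyperplane $h_{j+1}$ of $c^*$ that separates $s_j$ from both $e$ and $c$. This hyperplane belongs to the $\ell$-grid.

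It differs from $h_1,\dots,h_j$, because those do not separate $s_j$ from $e$. It is not parallel to any of them either. All of these hyperplanes are within distance $\rho<\ell/2$ of $e$, whereas distinct parallel hyperplanes of the $\ell$-grid are at least $\ell$ apart. Thus the chain extends.

After $m\le d$ steps the process stops, with $\rho\le(1+\eta)r_m$. By (4), $\ell\ge d\rho/\eta\ge dr_m/\eta$, so the chain is active.

*Step 2: summing over chains.*

A chain of length $m\ge1$ uses $m$ different axes. By independence,
$$r_m\Pr[\text{the chain is active}]\le r_m\Big(\frac{\eta}{dr_m}\Big)^m\le\frac{(\eta/d)^m}{r_1\cdots r_{m-1}}.$$
Given $h_1,\dots,h_{j-1}$, there are at most $\|e-s_{j-1}\|_1\le dr_{j-1}$ choices of $h_j$. Summing first over $h_m$, then over $h_{m-1}$, and so on, shows that the chains of length $m$ contribute at most $\eta^mr_0$ in total. With Step 1 and $\eta\le1/10$, this gives
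$$\mathbb E\,\hat G(e)\le(1+\eta)^2r_0\sum_{m\ge0}\eta^m\le(1+4\eta)r_0.\qquad\square$$

**Lemma 4.4.** *If $\bar G(e,O)\ge(1+\eta)\bar g_e$, then $\Lambda(e)=0$ for every shift. In all cases,*
$$\mathbb E\,\Lambda(e)\le\big(\bar g_e-\bar G(e,O)\big)_++3\eta\bar g_e.$$

*Proof.* Assume $\bar g_e>0$. By (1), $u(\ell_e)\le\eta\bar g_e$. Each charge is therefore at most $((1+\eta)\bar g_e-\bar G(e,O))_+$, which proves the first claim. Each charge is also at most $\bar g_e$.

Let $N\ge1$ count the cubes of the $\ell_e$-grid that meet the open ball of radius $\bar g_e$ around $e$. Only these cubes can charge $e$, so
$$\Lambda(e)\le\big(\bar g_e-\bar G(e,O)\big)_++\eta\bar g_e+(N-1)\bar g_e.$$
Along each axis, at most $2\bar g_e+1\le3\bar g_e$ integer hyperplanes meet the ball. Independence gives $\mathbb EN\le(1+3\bar g_e/\ell_e)^d\le(1+\eta/d)^d\le1+2\eta$. □

**Lemma 4.5.** *With probability at least $1/2$, the score of $O$ with this routing is at least $V_\varepsilon(O)$.*

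*Proof.* Let $\mathcal E^+=\{e:(1+\varepsilon)G(e,O)<g_e\}$ and $\mathcal E^-=\{e:\bar G(e,O)<(1+\eta)\bar g_e\}$. Write $\lambda_e=(\bar g_e-\bar G(e,O))_+$, and define
$$A=\sum_{\mathcal E^+}\big(g_e-G(e,O)\big)-\sum_{\mathcal E^-}\lambda_e,\qquad Y=\sum_{\mathcal E^+}G(e,O)+\sum_{\mathcal E^-}\bar g_e,$$
$$Z=\sum_{\mathcal E^+}\big(\hat G(e)-G(e,O)\big)+\sum_{\mathcal E^-}\big(\Lambda(e)-\lambda_e\big).$$
The score is at least $A-Z$, because $\Lambda$ vanishes outside $\mathcal E^-$. Moreover $Z\ge0$, and Lemmas 4.3 and 4.4 give $\mathbb EZ\le4\eta Y$. By Markov's inequality, the score is at least $A-8\eta Y$ with probability at least $1/2$.

For $e\in\mathcal E^-$ we have $(1+\varepsilon)\bar g_e-\bar G(e,O)\ge\lambda_e+(\varepsilon-\eta)\bar g_e$. Therefore $V_\varepsilon(O)\le A-(\varepsilon-\eta)Y=A-9\eta Y$. □

### 4.3 Algorithm and Analysis

It remains to maximize the score. A *state* $(c,P,I,b)$ specifies a cell $c$, its pattern $P$, the set $I$ of tiles it holds, and the number $b\le B$ of samples acquired in $c$. Its value is the maximum, over consistent choices of samples and routing in the subtree of $c$, of the estimated gains settled there minus the charges made there. An unrealizable state has value $-\infty$.

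**Algorithm 1** Quadtree-based Acquisition (QA)

**Input:** $\mathcal M,\mathcal T,\mathcal E,\mathcal D$, budget $B$, slack $\varepsilon$

1. Draw the shift and build the cells.
2. Evaluate the states of each leaf directly. Here $(P,b)$ is realizable exactly when every tile of $P$ contains a pool sample of the leaf, and $b$ lies between $|P|$ and the total number of such samples.
3. Process the other cells $c$ from the bottom up.
   - Enumerate the patterns of the children. These determine $P$.
   - For each tile of $c$, enumerate whether it is not held, settled, or passed to an allowed child. These choices determine $I$ and the tiles held by the children.
   - Combine the children's values over their counts by $(\max,+)$ convolution, add the gains settled at $c$, and subtract the charges of $c$. Keep the best value for each state.
4. Return the set attaining the best root state that holds all tiles and has a feasible count.

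*Proof of Theorem 4.1.* The gains settled at a cell and the charges it makes depend only on its pattern and its settled tiles. Once their states are fixed, the children can be optimized independently. By induction, QA maximizes the score over all feasible sets and all routings.

Apply Lemma 4.5 to a feasible $O$ that maximizes $V_\varepsilon$. Since the score of the returned set $S$ is at most $V(S)$, the guarantee follows. Among repeated runs, keep the output with the highest score.

Each cell has $t=L(3K)^d=L(2d/\varepsilon)^{O(d)}$ tiles, so Step 3 enumerates at most $2^{2^dt}(2^d+2)^t$ combinations per cell. There are $O(\log(d\Delta/\varepsilon))$ levels. On each level, an evaluation sample is relevant only to the at most $3^d$ cells $c$ for which it lies in $3c$.

With the enumeration factor set aside, the convolutions cost $O(nB)$ in total. To see this, order the pool samples by leaf. Merging adjacent groups of $i$ and $j$ samples costs $O(\min(i,B)\min(j,B))$. This cost can be assigned to pairs of samples, one from each group, that are at most $2B$ positions apart, and no pair is used twice. The time bound follows. □

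## 5 NEIGHBOR-BASED ACQUISITION FROM RANDOM DATA

In the worst case, the maximum of $V_\varepsilon$ can be far below that of $V$. However, the data in [17] come from a common distribution, and the budgets used there are fixed fractions of the pool. We show that in such a regime both the slack and nearest-neighbor pruning cost arbitrarily little.

Fix $d\ge2$, a distribution $\mu$ with a density $p$ on $[0,1]^d$, and a measurable model $\mathcal M$ whose labels all have positive probability. The model does not depend on the samples. Fix $\tau>0$, and draw all samples independently from $\mu$, with $|\mathcal T|,|\mathcal E|,|\mathcal D|,B\ge\tau n$. Implicit constants may depend on $\mu$, $\mathcal M$, and $\tau$.

If $\mathcal T$ misses a label, we assign the instance the value zero. This event has exponentially small probability. On it we cap $g_e$ and $\bar g_e$ at $\sqrt d$, so it affects none of the estimates below.

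Let $C\subseteq\mathcal D$ be the union of the $k$ nearest pool neighbors of each evaluation sample, as in [17]. Let $V^C$ and $V^*$ be the maxima of $V$ over feasible subsets of $C$ and of $\mathcal D$, respectively.

**Theorem 5.1.** *For every $\alpha\in(0,1/2]$, there are $k=O(\log(1/\alpha))$ and $\varepsilon>0$, both independent of $n$, with the following property. For all sufficiently large $n$, a constant number of runs of QA on $C$ return a feasible set $S$ with*
$$\mathbb E\,V^C\ \ge\ \mathbb E\,V(S)\ \ge\ (1-\alpha)\,\mathbb E\,V^*.$$
*For fixed $\alpha$, the total time is $O(n^2)$.*

No smoothness of the density or of the decision boundary is required.

### 5.1 Properties of Random Instances

Call a point $x$ of label $y$ *regular* if $p(x)>0$ and $x$ is a Lebesgue point of both $p\,\mathbf 1_{\mathcal M=y}$ and $p\,\mathbf 1_{\mathcal M\ne y}$. By the Lebesgue differentiation theorem, $\mu$-almost every point is regular. A regular point has the following properties, with constants depending on $x$.

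- There are $\theta,\beta>0$ such that, for $t\le\theta$, every ball of radius $t/4$ inside $\mathrm{Ball}(x,t)$ has label-$y$ mass at least $\beta t^d$.
- The mass of $\mathrm{Ball}(x,t)$ is $O(t^d)$. The mass $\nu(t)$ of the other labels in this ball is $o(t^d)$ as $t\to0$.

Let $F(S)=\sum_e(g_e-G(e,S))_+$ be the total gain, and let $F^*=\max_{|S|\le B}F(S)$. Clearly $F^*\ge V^*$.

**Lemma 5.2.** *We have $\mathbb E\,g_e^d=O(1/n)$ and $\mathbb E\,F^*=\Omega(n^{1-1/d})$.*

*Proof.* The first bound is a standard packing argument [4]. For each point of $\mathcal T\cup\{e\}$, let $\rho_i$ be the distance to the nearest other point of the same label, capped at $\sqrt d$. Within one label, the open balls of radii $\rho_i/2$ are disjoint and lie in a bounded region. Thus $\sum_i\rho_i^d=O(1)$, and symmetry gives the bound.

For the second bound, condition on $e=x$ for a regular point $x$, and put $t=n^{-1/d}$. Consider the event that $\mathrm{Ball}(x,t)$ contains a pool sample of label $\mathcal M(x)$, and the event that $\mathrm{Ball}(x,2t)$ contains no training sample. They are independent, and each probability has a positive lower limit. When both occur, $g_e-G(e,\mathcal D)\ge t$. Fatou's lemma therefore gives $\mathbb EF(\mathcal D)=\Omega(n^{1-1/d})$.

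Finally, serving the $\min(B,|\mathcal E|)$ evaluation samples with the largest possible gains, as in [17], shows that $F^*\ge\tau F(\mathcal D)$. □

Call a point $x$ *unsafe* if some $e\in\mathcal E$ of a different label has $|e-x|<(1+\varepsilon)\bar g_e$. Let $U$ be the set of unsafe points.

**Lemma 5.3.** *The quantity $\varphi(\varepsilon)=\limsup_n\mathbb E\,\mu(U)$ tends to zero as $\varepsilon\to0$.*

*Proof.* Fix a regular point $x$ of label $y$, and let $\varepsilon\le\min\{1/4,\ \theta/(4\sqrt d)\}$. Consider $e$ of another label at distance $t>0$ from $x$. Put $t'=\min(t,\theta)$, so that $\varepsilon t\le t'/4$.

Take the ball of radius $t'/4$ centered on the segment $xe$ at distance $t'/2$ from $x$. It lies in $\mathrm{Ball}(x,t')$, and its points are within distance $t-t'/4\le t/(1+\varepsilon)$ of $e$. If it contains a training sample of label $y$, then $e$ does not make $x$ unsafe. A union bound over $\mathcal E$ gives
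$$\begin{aligned}\Pr[x\in U]&\le n\int_{\mathcal M(e)\ne y}\exp\big(-\tau\beta n\min(|e-x|,\theta)^d\big)\,\mathrm d\mu(e)\\&\le n\exp(-\tau\beta n\theta^d)+\int_0^\infty\tau\beta\exp(-\tau\beta v)\;n\,\nu\big((v/n)^{1/d}\big)\,\mathrm dv .\end{aligned}$$
Here $n\,\nu((v/n)^{1/d})$ is $O(v)$ uniformly in $n$, and it tends to zero for each $v$. By dominated convergence, $\Pr[x\in U]\to0$.

The reverse Fatou lemma gives $\varphi(\varepsilon)\le\int\limsup_n\Pr[x\in U]\,\mathrm d\mu(x)$. The integrand is at most 1 and vanishes at each regular point once $\varepsilon$ is small enough. A second application of dominated convergence finishes the proof. □

### 5.2 Bounding QA on the Candidate Set

We use two classical facts [11, Lemmas 5.3 and 5.4]. Let $X,X_1,\dots,X_m$ be independent with law $\mu$.

- **(N1)** (Stone's lemma.) For measurable $A$ and $k\le m$, the probability that one of the $k$ nearest neighbors of $X$ among the $X_i$ lies in $A$ is at most $k\gamma_d\,\mu(A)$. The constant $\gamma_d$ depends only on $d$.
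- **(N2)** The probability that $X$ and its nearest neighbor have different labels under $\mathcal M$ tends to zero as $m\to\infty$.

*Proof of Theorem 5.1.* Call $e\in\mathcal E$ *bad* if some pool sample of its label, at distance less than $g_e$, is unsafe or lies outside $C$. If $e$ is bad, at least one of the following events occurs.

1. The training sample nearest to $e$ has another label. By (N2), this has probability $o(1)$.
2. The $k$ samples of $\mathcal T\cup\mathcal D$ nearest to $e$ all belong to $\mathcal D$. By symmetry, this has probability at most $(1-\tau)^k$.
3. One of the $k$ nearest pool neighbors of $e$ has label $\mathcal M(e)$ and is unsafe.

Indeed, if the first two events fail, every pool sample at distance less than $g_e$ is among the $k$ nearest pool neighbors of $e$.

For the third event, condition on $\mathcal T$ and $\mathcal E\setminus\{e\}$. These determine the set $U'\subseteq U$ of points made unsafe by evaluation samples other than $e$. An unsafe point of label $\mathcal M(e)$ must lie in $U'$. Applying (N1) to $U'$ gives
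$$\limsup_n\Pr[e\text{ is bad}]\le q:=(1-\tau)^k+k\gamma_d\,\varphi(\varepsilon).$$

Let $O$ attain $F^*$, and put $O'=(O\cap C)\setminus U$. All loss terms in $V_\varepsilon(O')$ vanish. If $e$ is not bad, its gain term in $V_\varepsilon(O')$ is at least its term in $F(O)$ minus $\varepsilon g_e$. If $e$ is bad, the difference is at most $g_e$. Hence
$$V_\varepsilon(O')\ge F^*-\varepsilon\sum_eg_e-\sum_{e\text{ bad}}g_e.$$
By Hölder's inequality and Lemma 5.2, the two subtracted terms have total expectation
$$O\big(\varepsilon+q^{1-1/d}+o(1)\big)\,n^{1-1/d}=O\big(\varepsilon+q^{1-1/d}+o(1)\big)\,\mathbb EF^*.$$
Choose $k=O(\log(1/\alpha))$ large enough, and then choose $\varepsilon$ small enough using Lemma 5.3. For large $n$ we obtain $\mathbb E\,V_\varepsilon(O')\ge(1-\alpha/3)\,\mathbb EF^*$.

Round the coordinates to multiples of $n^{-2}$, keeping the labels. This changes $V$ and $V_\varepsilon$ by $O(1/n)$ on every set and allows $\Delta=n^2$. Repeat QA on $C$ until its failure probability is at most $\alpha/3$. Even a failed run has nonnegative score, since the empty set has score zero. Therefore, for large $n$,
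$$\mathbb E\,V(S)\ge(1-\alpha/3)^2\,\mathbb EF^*-O(1/n)\ge(1-\alpha)\,\mathbb E\,V^*.$$
Computing $C$ and running QA both take time $O(n^2)$. □

## 6 RELATED WORK

**Data Acquisition.** The problem and the candidate set $C$ are due to Li et al. [17], who adopt the confidence score of Chouraqui et al. [7]. Lindgren et al. [18] analyze nearest-neighbor sparsification for facility location with nonnegative benefits.

**Submodular Optimization.** The objective $V$ is a difference of two monotone submodular functions. Iyer and Bilmes [15] prove inapproximability for general differences of submodular functions. Section 3 establishes it for this particular geometric objective in the plane. Harshaw et al. [14] give guarantees when the subtracted function is additive, which the losses here are not. Without losses, the worst-case guarantee of the greedy algorithm [19] and that of Theorem 4.1 are incomparable, and one can run both algorithms. Location problems with weights of both signs appear in the work of Burkard and Krarup [5].

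**Geometric Approximation Schemes.** Arora et al. [1] applied randomly shifted quadtrees to $k$-median. The closest precedent for Lemma 4.3 is the adaptive dissection of Kolliopoulos and Rao [16], which also avoids an error that grows with the depth. Cohen-Addad et al. [9, 10] obtain near-linear schemes for $k$-median, and [10] has a better dependence on $\varepsilon$ than QA. Their analyses insert centers of an approximate solution into the optimum, which is not harmless in the presence of losses. Our treatment of each loss at a scale proportional to its radius adapts multilevel shifting [12].

**Geometric Coverage.** Backurs and Har-Peled [2] give a scheme for a common nonnegative service function with freely placed centers. Bhore et al. [3] improve on $1-1/\mathrm e$ for several geometric coverage problems. Neither setting has negative terms.

## 7 CONCLUSION

Confidence-oriented data acquisition is NP-hard to approximate within even an exponentially small ratio, already for two labels in the plane. With a small slack in the distances it admits an approximation scheme when the dimension and the number of labels are fixed, and neither condition can be dropped. On random data with proportional budgets, the slack costs arbitrarily little and a constant number of neighbors suffices. All of these results hold the predicted labels fixed. Extending the guarantees to models whose predictions change through retraining remains open.
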